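# Short Proofs of the Approximation Guarantees for Dynamic Stochastic Matching

Claude

*Autonomous unpublished manuscript*

In the dynamic stochastic matching problem, agents of finitely many types arrive according to Poisson processes and abandon after exponential sojourn times unless they are matched first. The main theorem of Aouad and Saritac (2022) gives polynomial-time policies that earn a constant fraction of the optimal online reward. The fraction is $\frac{e-1}{4e}$ on arbitrary graphs, $\frac{e-1}{2e}$ on bipartite graphs, and $1-\frac1e$ on bipartite graphs where one side cannot wait. The original proof and its later simplification both compare an intractable Markov chain with a tractable one by stochastic dominance.

We give a proof that needs no comparison. Our policy dismisses waiting agents at just the rate that makes its own queues independent and Poisson. Its match rates then have an exact formula, and the three guarantees follow by substitution, the first with a slightly better constant. We also give a short proof of the companion 3-approximation for cost minimization, under the original assumptions of a triangle inequality and a common abandonment rate.

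*Key words:* dynamic matching; approximation algorithms; linear programming; infinite-server queues.

## 1. Introduction

A car-pooling platform or a kidney exchange must decide how long its participants should wait. Waiting brings better partners, but a participant may leave before one appears. Aouad and Saritac (2022) modeled this trade-off as a continuous-time Markov decision process, and showed that simple policies come within a constant factor of the optimum.

The obstacle in proving such a result is contention. Several waiting agents may want the same newcomer, so the rate at which one of them gets matched depends on who else is waiting. The queue lengths become correlated, and their joint distribution is generally out of reach.

The point of this paper is that the policy can remove these correlations itself. Contention only ever *lowers* the rate at which an agent leaves. The policy knows who is waiting, so it can make up the shortfall by dismissing the agent at random. Every agent then leaves at a fixed rate, and the queues are exactly independent.

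### 1.1. Preview of main results

We reprove both approximation theorems of Aouad and Saritac (2022), keeping their numbering. All guarantees are relative to the optimal online policy. The two proofs share one counting lemma (Section 3), and otherwise use only textbook properties of Poisson processes and Markov chains.

*Reward maximization.* Our main contribution is the proof of Theorem 2 in Section 5, which can be read directly after Section 3. Let $x$ be a feasible flow of the standard linear program, and let $q_i\in[0,1]$ be arbitrary. We construct a policy that matches waiting type-$i$ agents with arriving type-$j$ agents at a long-run rate of exactly

$$
q_i(1-q_j)\,x_{ij}\cdot\frac{1-e^{-z_j}}{z_j}\,,\qquad\text{where } z_j=\frac{1}{\lambda_j}\sum_k q_kx_{kj}\le 1
$$

and $\lambda_j$ is the arrival rate of type $j$. Taking $q\equiv\frac12$ gives the ratio $\frac12(1-e^{-1/2})\approx0.197$ on arbitrary graphs, compared with the original $\frac{e-1}{4e}\approx 0.158$. Taking $q$ to be the indicator of one side gives both bipartite guarantees.

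*Cost minimization.* Section 4 proves Theorem 1, the 3-approximation under the triangle inequality and a common abandonment rate. The policy is the original one. A single inequality bounds the cost of every policy from below, and it holds with equality for this policy. It replaces the optimal stopping problem, the Bellman equations, the assortment linear program and the agent-by-agent cost allocation of the original analysis.

### 1.2. Related literature

*Earlier proofs of Theorem 2.* Aouad and Saritac (2022) pass from the linear program to a quadratically constrained one, decompose its solution into nested compatibility sets, and show that the resulting process dominates a virtual Markov chain. We borrow their linear program and their random labelling of agents as active or passive. Our choices of $q$ mirror the three cases of their Lemma 9.

The simplest earlier proof that we know, and the closest to ours, is that of AmaniHamedani et al. (2024, Section 2.3). It treats the case where one side cannot wait; the other two cases need a separate reduction. Our bidding probabilities are theirs, as is the remark that independent bids suffice. They also use infinite-server queues, as a lower bound on the true process. Their argument passes to the stationary distribution of the true chain and establishes stochastic dominance between the two multidimensional chains (their Claim 2.6 and Appendix C.3). It then integrates over reward thresholds to evaluate the best bidder.

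We add one rule to the policy, justified by the one-line inequality (7). With it, the stationary distribution, the second chain and the dominance argument all disappear. The reward also no longer needs to be monotone in the queue lengths. We can therefore select a uniformly random bidder and read off each match rate directly, in all three settings at once.

*Other guarantees.* We do not claim the best known constants. AmaniHamedani et al. (2024) go on to exceed $1-\frac1e$ by a small constant. Guarantees against the offline optimum were developed by Collina et al. (2020), Kessel et al. (2022) and Patel and Wajc (2024). Arnosti et al. (2026) attain the optimal offline ratio of $\frac12$ on arbitrary graphs. Their result improves the first two parts of Theorem 2 but does not imply the third. Its proof combines a stochastic dominance lemma, based on the Slivnyak–Mecke formula, with either a family of linear programs or a fixed-point computation. Yan and Varma (2026) show that the optimal value is NP-hard to approximate within a sufficiently small constant relative error.

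*Related techniques.* Giving up opportunities so that a probability hits an exact target is a familiar device in online rounding (e.g., Alaei 2014). Aminian et al. (2026) design contention resolution schemes around a prescribed output distribution. Our dismissal rule is in the same spirit; to our knowledge, it has not been used for this problem. Choosing a uniform bidder is the Poisson case of the fair contention resolution of Feige and Vondrák (2006).

## 2. Modeling Approach

*Agents.* There is a finite set of types $\mathcal T$. Type-$i$ agents arrive according to a Poisson process of rate $\lambda_i>0$. Each has an exponential sojourn time of rate $\mu_i>0$, after which she abandons if still unmatched. All of these are independent, and the system starts empty. In reward maximization we also allow $\mu_i=\infty$, meaning that the agent can be matched only on arrival.

*Policies.* A policy may at any time match two agents who are present, and both then leave. It may use the observed history and its own randomness. It does not see future arrivals or remaining sojourn times.

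*Objectives.* In reward maximization, matching types $i$ and $j$ earns $r_{ij}=r_{ji}$. In cost minimization, it costs $c_{ij}=c_{ji}\in[0,\infty]$, and each type-$i$ abandonment costs $a_i\in[0,\infty)$. Let $R_t^\pi$ and $C_t^\pi$ be the total reward and cost of policy $\pi$ up to time $t$, and put

$$
r^\pi=\liminf_{t\to\infty}\frac{\mathbb E[R^\pi_t]}{t}\,,\qquad c^\pi=\limsup_{t\to\infty}\frac{\mathbb E[C^\pi_t]}{t}\,.
$$

A policy $\hat\pi$ is *$\alpha$-approximate* if $r^{\hat\pi}\ge\alpha\, r^\pi$ (respectively, $c^{\hat\pi}\le\alpha\, c^\pi$) for every policy $\pi$. Throughout, $u^+=\max\{u,0\}$ and $0\cdot\infty=0$.

## 3. Linear Programming Benchmark

Consider the following constraints, due to Aouad and Saritac (2022) up to a change of variables:

$$
\mu_in_i+\sum_{j}(x_{ij}+x_{ji})\le\lambda_i\qquad\forall i\in\mathcal T, \tag{1}
$$

$$
0\le x_{ij}\le\lambda_jn_i\qquad\forall (i,j)\in\mathcal T^2. \tag{2}
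$$

When $\mu_i=\infty$, we fix $n_i=0$.

To interpret them, fix a policy and a horizon $t>0$. Let $N_i(s)$ be the number of type-$i$ agents waiting at time $s$. An *$(i,j)$-encounter* is a pair formed by an arriving type-$j$ agent and a type-$i$ agent who is waiting when she arrives. An *$(i,j)$-match* pairs a type-$i$ agent with a type-$j$ agent who arrived later. The *averages* of the policy are

$$
n_i=\frac1t\int_0^t\mathbb E[N_i(s)]\,ds\,,\qquad x_{ij}=\frac1t\,\mathbb E\big[\text{number of $(i,j)$-matches by time } t\big].
$$

**Lemma 1.** *The averages of any policy satisfy (1) and (2). If $\mu_i<\infty$, the slack in (1) is at most $\lambda_i/(\mu_it)$. If every $(i,j)$-encounter is matched immediately, then $x_{ij}=\lambda_jn_i$.*

*Proof.* By time $t$, each type-$i$ arrival has abandoned, has been matched, or is still waiting. If $\mu_i<\infty$, abandonments occur at rate $\mu_iN_i(s)$, so their expected number is $t\mu_in_i$. Hence (1) holds with slack $\mathbb E[N_i(t)]/t$, and $\mathbb E[N_i(t)]\le\int_0^t\lambda_ie^{-\mu_i(t-s)}ds\le\lambda_i/\mu_i$. If $\mu_i=\infty$, then $n_i=0$, and (1) says only that no more agents are matched than arrive.

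Similarly, $(i,j)$-encounters accrue at rate $\lambda_jN_i(s)$, so their expected number is $t\lambda_jn_i$. Every $(i,j)$-match is an $(i,j)$-encounter. This gives (2) and the equality case. $\square$

## 4. Approximation Algorithm for Cost Minimization

The following two assumptions apply in this section only.

**Assumption 1.** *For all $i,j,k\in\mathcal T$, we have $c_{ik}\le c_{ij}+c_{jk}$ and $a_j\le a_i+c_{ij}$.*

**Assumption 2.** *All types have the same abandonment rate $\mu\in(0,\infty)$.*

**Theorem 1.** *Under Assumptions 1 and 2, a 3-approximate policy for cost minimization can be computed in polynomial time.*

The values $v_i$ below, Lemma 2, the policy, and the separation property used in Lemma 4 come from Aouad and Saritac (2022). The shortcut is to derive both bounds from inequality (4).

### 4.1. Step 1: Values

The function $F_i(v)=\mu v+\sum_k\lambda_k(v-c_{ik})^+$ is continuous, strictly increasing, unbounded and zero at $v=0$. Define $v_i\ge0$ by

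$$
F_i(v_i)=\mu a_i. \tag{3}
$$

Since $F_i$ is piecewise linear with at most $|\mathcal T|$ breakpoints, $v_i$ can be computed in polynomial time.

**Lemma 2.** *For all $i,j\in\mathcal T$, we have $v_j\le v_i+c_{ij}$.*

*Proof.* We may assume $c_{ij}<\infty$. By Assumption 1, $v_i+c_{ij}-c_{jk}\ge v_i-c_{ik}$ for every $k$. Therefore

$$
F_j(v_i+c_{ij})\ge F_i(v_i)+\mu c_{ij}=\mu(a_i+c_{ij})\ge\mu a_j=F_j(v_j). \qquad\square
$$

### 4.2. Step 2: Lower bound

Let $(x,n)$ be the averages of a policy $\pi$ over the horizon $t$. Substituting (3), and then using $\lambda_jn_i\ge x_{ij}$, we obtain

$$
\begin{aligned}
\frac{\mathbb E[C^\pi_t]}{t}&=\sum_i\mu n_ia_i+\sum_{i,j}x_{ij}c_{ij}\\
&=\sum_i\mu n_iv_i+\sum_{i,j}\Big(\lambda_jn_i(v_i-c_{ij})^++x_{ij}c_{ij}\Big)\\
&\ge\sum_i\mu n_iv_i+\sum_{i,j}x_{ij}\max\{v_i,c_{ij}\}.
\end{aligned} \tag{4}
$$

Next, multiply (1) by $v_i$ and sum over $i$. The slack bound of Lemma 1 gives

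$$
\sum_i\mu n_iv_i+\sum_{i,j}x_{ij}(v_i+v_j)=\sum_i\lambda_iv_i-O(1/t). \tag{5}
$$

**Lemma 3.** *Every policy $\pi$ satisfies $c^\pi\ge\frac13\sum_i\lambda_iv_i$.*

*Proof.* By Lemma 2, $v_i+v_j\le2v_i+c_{ij}\le3\max\{v_i,c_{ij}\}$. Compare (4) with (5) and let $t\to\infty$. $\square$

### 4.3. Step 3: Matching policy

When a type-$j$ agent arrives, the *vertex-additive* policy $\bar\pi$ looks for a waiting agent whose type $i$ minimizes $c_{ij}-v_i$. It matches the two if $c_{ij}\le v_i+v_j$. Otherwise, or if nobody is waiting, the newcomer waits.

**Lemma 4.** $c^{\bar\pi}\le\sum_i\lambda_iv_i$.

*Proof.* Any two waiting agents, of types $i$ and $k$, satisfy $c_{ik}>v_i+v_k$, since otherwise the later one would have been matched on arrival.

Consider an $(i,j)$-encounter with $c_{ij}<v_i$. Any other waiting agent, of type $k$ say, has $c_{kj}\ge c_{ik}-c_{ij}>v_k$. So the type-$i$ agent is the unique minimizer, and the pair is matched immediately. By Lemma 1, $x_{ij}=\lambda_jn_i$ whenever $c_{ij}<v_i$. Hence (4) is an equality for $\bar\pi$.

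Finally, $\max\{v_i,c_{ij}\}\le v_i+v_j$ whenever $x_{ij}>0$. Compare (4) with (5) and let $t\to\infty$. $\square$

Lemmas 3 and 4 prove Theorem 1.

## 5. Approximation Algorithm for Reward Maximization

Rewards and abandonment rates are now arbitrary. An instance is *bipartite* if $\mathcal T$ has a partition $\mathcal T_1,\mathcal T_2$ such that $r_{ij}=0$ whenever $i$ and $j$ lie on the same side. It is *bipartite-asymmetric* if, in addition, $\mu_i=\infty$ for all types on one side.

**Theorem 2.** *An $\alpha$-approximate randomized policy for reward maximization can be computed in polynomial time, where*

- *$\alpha=\frac12(1-e^{-1/2})>\frac{e-1}{4e}$ on arbitrary instances;*
- *$\alpha=\frac{e-1}{2e}$ on bipartite instances;*
- *$\alpha=1-\frac1e$ on bipartite-asymmetric instances.*

### 5.1. Step 1: Matching policy

Fix any $(x,n)$ satisfying (1)–(2), and any $q\in[0,1]^{\mathcal T}$. For each type $i$ with $n_i>0$, set

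$$
p_{ij}=\frac{x_{ij}}{\lambda_jn_i}\,,\qquad d_i=\frac{\lambda_i}{n_i}\,.
$$

By (2), $p_{ij}\in[0,1]$. The policy $\hat\pi$ maintains a *pool* of waiting agents, with $X_i$ members of type $i$. To *dismiss* an agent means to ignore her from then on.

> **Algorithm 1** (the policy $\hat\pi$). Each arriving type-$j$ agent is independently labelled *active* with probability $q_j$, and *passive* otherwise.
>
> 1. *Joining.* An active type-$j$ agent joins the pool if $n_j>0$, and is dismissed otherwise.
> 2. *Bidding.* When a passive type-$j$ agent arrives, each type-$i$ member of the pool bids independently with probability $p_{ij}$. The newcomer is matched with a uniformly random bidder, or dismissed if there is none. Losing bidders stay in the pool.
> 3. *Topping up.* Each type-$i$ member is dismissed from the pool at rate $d_i-h_i(X)$, where $h_i(X)$ is her current rate of leaving by abandonment or by a match.

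We must check that the rate in rule 3 is nonnegative. Let $w_{ij}(X)$ be the probability that a given type-$i$ member wins, conditional on her bidding for a type-$j$ newcomer. Then

$$
h_i(X)=\mu_i+\sum_j(1-q_j)\lambda_j\,p_{ij}\,w_{ij}(X). \tag{6}
$$

Since $w_{ij}(X)\le1$, constraint (1) gives

$$
h_i(X)\le\mu_i+\frac{1}{n_i}\sum_jx_{ij}\le\frac{\lambda_i}{n_i}=d_i. \tag{7}
$$

### 5.2. Step 2: Exact match rates

Let $\varphi(z)=\int_0^1e^{-uz}\,du$. This function is continuous and decreasing, and equals $(1-e^{-z})/z$ for $z>0$.

**Lemma 5.** *Under $\hat\pi$, the long-run expected rate of $(i,j)$-matches is*

$$
q_i(1-q_j)\,x_{ij}\,\varphi(z_j),\qquad\text{where } z_j=\frac1{\lambda_j}\sum_kq_kx_{kj}\,.
$$

*Proof.* A type with $n_i=0$ never enters the pool and has $x_{ij}=0$ for all $j$, so we need only track the other types. Members enter and leave the pool one at a time. By rule 3, $X$ is a Markov chain whose only transitions are

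$$
X_i\to X_i+1\ \text{ at rate } q_i\lambda_i,\qquad X_i\to X_i-1\ \text{ at rate } d_iX_i. \tag{8}
$$

These are the transitions of independent $M/M/\infty$ queues, started empty. At time $s$, the $X_i$ are therefore independent Poisson variables with means

$$
\int_0^sq_i\lambda_ie^{-d_i(s-u)}\,du=q_in_i(1-e^{-d_is}).
$$

Suppose that a passive type-$j$ agent arrives at time $s$. By Poisson thinning, the numbers of bidders of the various types $i$ are independent Poisson variables, with means

$$
m_i(s)=p_{ij}\,q_in_i(1-e^{-d_is})\ \longrightarrow\ \frac{q_ix_{ij}}{\lambda_j}\qquad\text{as } s\to\infty.
$$

Put $m(s)=\sum_im_i(s)$, which tends to $z_j$. There is at least one bidder with probability $1-e^{-m(s)}$. Given this, a uniformly random bidder has type $i$ with probability $m_i(s)/m(s)$.

Passive type-$j$ agents arrive at rate $(1-q_j)\lambda_j$, independently of the past. The expected rate of $(i,j)$-matches at time $s$ is thus $(1-q_j)\lambda_j\,m_i(s)\,\varphi(m(s))$. This converges to the stated value, and hence so does its time average. $\square$

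### 5.3. Step 3: Choosing the labels

*Proof of Theorem 2.* Let $(x,n)$ maximize $\sum_{i,j}r_{ij}x_{ij}$ subject to (1)–(2), and let $U$ be the optimal value. By Lemma 1, $r^\pi\le U$ for every policy $\pi$. Lowering $x_{ij}$ to zero preserves feasibility, so we may assume that $x_{ij}=0$ whenever $r_{ij}\le0$.

By (1), $z_j\le\max_kq_k$. Lemma 5 therefore gives

$$
r^{\hat\pi}\ \ge\ \varphi\Big(\max_kq_k\Big)\sum_{i,j}q_i(1-q_j)\,r_{ij}x_{ij}\,.
$$

- *Arbitrary instances.* Take $q\equiv\frac12$. Then $r^{\hat\pi}\ge\frac14\varphi(\frac12)\,U=\frac12(1-e^{-1/2})\,U$. Moreover, $\frac14\varphi(\frac12)>\frac14\varphi(1)=\frac{e-1}{4e}$.
- *Bipartite instances.* Name the sides so that the pairs in $\mathcal T_1\times\mathcal T_2$ contribute at least half of $U$. Take $q=1$ on $\mathcal T_1$ and $q=0$ on $\mathcal T_2$. Then $r^{\hat\pi}\ge\frac12\varphi(1)\,U=\frac{e-1}{2e}\,U$.
- *Bipartite-asymmetric instances.* Let $\mathcal T_2$ be the side that cannot wait. For $i\in\mathcal T_2$ we have $n_i=0$, and so $x_{ij}=0$. The pairs in $\mathcal T_1\times\mathcal T_2$ thus contribute all of $U$, and the same $q$ gives $r^{\hat\pi}\ge(1-\frac1e)\,U$.

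The parameters of the policy come from one linear program of polynomial size. $\square$

*Remark: Executing rule 3.* The policy never needs to evaluate $h_i(X)$, because it can use thinning (Lewis and Shedler 1979). Give each type-$i$ member a Poisson clock of rate $d_i$. When it rings, do exactly one of the following:

- With probability $\mu_i/d_i$, keep her.
- With probability $(1-q_j)\lambda_jp_{ij}/d_i$ for each $j$, simulate a round of bidding for type $j$ in which she bids. Keep her if she wins and dismiss her otherwise. The simulation affects nobody else.
- With the remaining probability, which is nonnegative by (1), dismiss her.

By (6), she is kept with probability $h_i(X)/d_i$, as required. Her mean stay in the pool is $1/d_i$, so her clock rings once in expectation. Each arrival thus costs at most one round of bidding in expectation, and a round amounts to $|\mathcal T|$ binomial draws.

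### 5.4. Discussion: The role of dismissals

All interaction between members of the pool is contained in the winning probabilities $w_{ij}(X)$. The proof uses nothing about them except that they are at most 1, because rule 3 cancels them from the dynamics. The dismissals are affordable because constraint (1) already supplies enough agents for *every* bid to succeed.

The timing of dismissals matters. Dismissing all losing bidders on the spot would also give each member a constant exit rate. However, members would then leave in groups, and (8) would fail. Rule 3 removes them one at a time.

## 6. Concluding Remarks

Rule 3 wastes agents on purpose, and is meant as a proof device rather than as operational advice. We close with two questions about how far these arguments extend.

*Open question 1: Removing the labels.* The labels keep the entry rates in (8) independent of the state, and they account for the factor $q_i(1-q_j)$. Can a policy whose agents first seek a match and then wait also be given an explicit distribution? This might lead to an equally short proof of the ratio $\frac12$ of Arnosti et al. (2026).

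*Open question 2: Unequal abandonment rates.* If (3) is written with $\mu_i$ in place of $\mu$, Section 4 needs Assumption 2 only for Lemma 2. Is there a choice of values that gives a constant-factor cost guarantee under Assumption 1 alone?
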